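# RECENTER, THEN POLARIZE: A SHORT CONVERGENCE PROOF FOR FEDERATED LEARNING WITH GENERATED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When clients drop out of federated learning (FL), the server can replace their updates with generated ones. The LOGIT method does this, and its main theorem bounds the average squared gradient norm over $T$ rounds by $\mathcal O(1/\sqrt T)$ plus the approximation error of the generator. Like other analyses of FL with heterogeneous data, its proof has to solve a separate inequality for client drift. We give a proof without this step. We recenter each client's contribution and apply the polarization identity before averaging over clients. The identity then supplies a squared term that cancels both the curvature of the objective and the drift. Two direct estimates give the theorem under the hypotheses of the original proof. The underlying finite-time bound holds for a wider range of learning rates, and none of its constants is larger.

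## 1 INTRODUCTION

In federated learning, clients take several stochastic gradient steps on their own data and a server averages the results (McMahan et al., 2017). Some of these results never arrive. The LOGIT paper (Anonymous, n.d.) fills the gaps with a learned generator. Its Theorem 1 quantifies how convergence depends on noise, heterogeneity, participation and staleness. We write (L$k$) for equation $k$ of that paper.

The main obstacle in such an analysis is client drift, the distance from a local iterate to the broadcast model. The usual argument averages the local gradients and then polarizes. This leaves the squared norm of the *average* gradient with a favorable sign. Drift, however, depends on the *individual* gradients, which their average does not control. A second argument is therefore needed. In the LOGIT paper it consists of a recursion, a tuned Young inequality, a geometric sum and an exponential estimate, (L18)–(L20).

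In this paper, we polarize first. Before doing so, we subtract from each client's contribution the offset between its gradient and the global gradient at the broadcast model. These offsets sum to zero, so the server step is unchanged. The favorable term now contains the individual contributions, and it cancels the drift directly.

**Contributions.**

- We prove the main LOGIT theorem from one identity and two direct estimates. The proof has no drift recursion, no inequality bounding drift by itself, and no virtual iterates. It uses no lemma from the FL literature.
- We match or improve every coefficient of the original finite-time bound (L23), and relax its restriction $\eta\le 1/(2\sqrt{30}LI)$ to $\eta\le1/(4LI)$. The theorem for Bernoulli participation follows as well.
- We make explicit two things on which the original statement depends: a learning-rate hypothesis for the generator, introduced in its appendix, and a short-horizon factor suppressed by its $\mathcal O$-notation. Examples show that neither can be omitted.

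## 2 RELATED WORK

**Client drift.** We know of no other proof of the LOGIT theorem, so the natural comparisons are proofs for FedAvg with heterogeneous data. One family unrolls a one-step drift recursion (Karimireddy et al., 2020; Reddi et al., 2021; Wang & Ji, 2024), and the LOGIT proof belongs to it. A shorter route bounds the summed drift by a small multiple of itself, solves for it, and absorbs the resulting global gradient term in the descent inequality (Wang et al., 2020). A third family follows the virtual average of the local iterates and solves a similar inequality for the consensus error (Yu et al., 2019; Wang et al., 2024). Recent work under more general noise conditions also uses a separate drift lemma (Wang et al., 2026, Lemma 6).

**Cancellation and recentering.** The closest argument is that of Zhou & Cong (2018), who treat clients with a common objective. They keep the negative squared norms of the individual local gradients and use them to pay for drift. The same negative term appears in Fradin et al. (2025, Lemma C.1). We borrow this cancellation. The offset that we subtract is the ideal control variate of SCAFFOLD (Karimireddy et al., 2020), although here it appears only in the analysis. Our contribution is to combine the two, so that the cancellation handles heterogeneous clients and biased surrogates together.

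**Inexact gradients.** Ajalloeian & Stich (2020) analyze SGD with biased gradients and the resulting error floor. Nair et al. (2025) control learned gradient estimators through in-expectation learnability, an approach that the LOGIT paper adopts. Our final summation of the generator errors is the elementary one in (L33) and (L38), and we claim no novelty for it.

## 3 PROPOSED METHODOLOGY

This section fixes the model and defines the recentered contributions.

### 3.1 PRELIMINARIES

There are $N$ clients with losses $F_n:\mathbb R^d\to\mathbb R$. The objective $f=\frac1N\sum_nF_n$ has a minimizer $\mathbf x^*$. Rounds are indexed by $t=1,\dots,T$ and local steps by $i=0,\dots,I-1$. The first broadcast model is the fixed initial point $\mathbf x_1=\mathbf x_0$, and $\Delta=f(\mathbf x_0)-f(\mathbf x^*)$.

The indicator $\mathbb I_n^t$ equals one if the update of client $n$ arrives in round $t$, which has probability $p_n^t$. The staleness of that client's stored update is $\tau_n^t$.

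### 3.2 FL PROTOCOL

Let $g_n$ denote a stochastic gradient and $\tilde g_n$ a surrogate. With learning rate $\eta$, the iterates are

$$
\mathbf x_{t,i}^n=\mathbf x_t-\eta\sum_{j<i}g_n(\mathbf x_{t,j}^n),\qquad
\mathbf x_{t+1}=\mathbf x_t-\frac\eta N\sum_{n,i}\Big[\mathbb I_n^t\,g_n(\mathbf x_{t,i}^n)+(1-\mathbb I_n^t)\,\tilde g_n(\mathbf x_{t,i}^n)\Big].\tag{1}
$$

As in (L14)–(L15), a generated update is written as a sum of $I$ per-step surrogates with means $\nabla\tilde F_n(\mathbf x_{t,i}^n)$. We keep this notation, but the means may depend on the history and need not be gradients of any function.

### 3.3 RECENTERED CONTRIBUTIONS

Denote the local noise and the noise that reaches the server by

$$
\boldsymbol\xi_{t,i}^n=g_n(\mathbf x_{t,i}^n)-\nabla F_n(\mathbf x_{t,i}^n),\qquad
\boldsymbol\zeta_{t,i}^n=\mathbb I_n^t\boldsymbol\xi_{t,i}^n+(1-\mathbb I_n^t)\big[\tilde g_n(\mathbf x_{t,i}^n)-\nabla\tilde F_n(\mathbf x_{t,i}^n)\big].
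$$

Denote the client offset and the generation error by

$$
\mathbf h_t^n=\nabla F_n(\mathbf x_t)-\nabla f(\mathbf x_t),\qquad
\mathbf e_{t,i}^n=(1-\mathbb I_n^t)\big[\nabla\tilde F_n(\mathbf x_{t,i}^n)-\nabla F_n(\mathbf x_{t,i}^n)\big].
$$

The *recentered contribution* is

$$
\mathbf w_{t,i}^n=\nabla F_n(\mathbf x_{t,i}^n)+\mathbf e_{t,i}^n-\mathbf h_t^n.\tag{2}
$$

The square bracket in (1) equals $\mathbf w_{t,i}^n+\mathbf h_t^n+\boldsymbol\zeta_{t,i}^n$, and $\sum_n\mathbf h_t^n=0$. Writing $\bar{\mathbf w}_t$ and $\bar{\boldsymbol\zeta}_t$ for averages over $(n,i)$, we can therefore restate (1) as

$$
\mathbf x_{t+1}-\mathbf x_t=-\eta I\,(\bar{\mathbf w}_t+\bar{\boldsymbol\zeta}_t),\tag{3}
$$

$$
\mathbf x_{t,i}^n-\mathbf x_t=-\eta\sum_{j<i}\big(\mathbf w_{t,j}^n+\mathbf h_t^n-\mathbf e_{t,j}^n+\boldsymbol\xi_{t,j}^n\big).\tag{4}
$$

The same vectors $\mathbf w$ drive both displacements, so a single squared term can pay for both.

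## 4 CONVERGENCE ANALYSIS

We first list the hypotheses, all of which come from the LOGIT analysis.

**Assumption 1.** *Every $\nabla F_n$ is $L$-Lipschitz.*

**Assumption 2.** *The stochastic gradient $g_n(\mathbf x)$ has mean $\nabla F_n(\mathbf x)$, and $\mathbb E\|g_n(\mathbf x)-\nabla F_n(\mathbf x)\|^2\le\sigma_1^2$.*

**Assumption 3.** *The surrogate $\tilde g_n(\mathbf x)$ has mean $\nabla\tilde F_n(\mathbf x)$, and $\mathbb E\|\tilde g_n(\mathbf x)-\nabla\tilde F_n(\mathbf x)\|^2\le\sigma_2^2$.*

**Assumption 4.** *For every $\mathbf x$, $\frac1N\sum_n\|\nabla F_n(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma_3^2$.*

Samples are fresh. That is, with the triples $(t,i,n)$ ordered lexicographically, Assumptions 2 and 3 hold conditionally on all earlier draws and on the indicators through round $t$. This is what we need of the independence imposed after (L15). Assumption 4 holds in particular if its bound holds for each client.

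**Assumption 5.** *The difference $\nabla\tilde F_n(\mathbf x_{t,i}^n)-\nabla F_n(\mathbf x_{t,i}^n)$ is independent of $\mathbb I_n^t$, and for a constant $C_1$,*

$$
\mathbb E\big\|\nabla\tilde F_n(\mathbf x_{t,i}^n)-\nabla F_n(\mathbf x_{t,i}^n)\big\|^2\le\epsilon_{n,t}^*+C_1\,\mathbb E\sqrt{\tau_n^t/t},
$$

*where $\epsilon_{n,t}^*$ is the best mean-square error within the generator class.*

The LOGIT theorem names only Assumptions 1–4, but its proof also postulates Assumption 5. It assumes an excess risk of order $r^{-1/2}$ from $r$ samples in (L31), requires $r\gtrsim t/\tau_n^t$ in (L32), and uses the independence in (L17). None of these is derived there. Section 5 shows that the theorem is false under Assumptions 1–4 alone.

Define

$$
\bar p=\frac1{TN}\sum_{t,n}p_n^t,\qquad \bar q=1-\bar p,\qquad
\bar\epsilon^*=\frac1{TN}\sum_{t,n}(1-p_n^t)\epsilon_{n,t}^*.
$$

Let $\bar p_{\min}$ and $\bar\tau_{\max}$ be the client averages of $p_{n,\min}=\min_tp_n^t$ and $\tau_{n,\max}=\max_t\mathbb E\tau_n^t$. For deterministic staleness this is the original definition. For random staleness, $\tau_{n,\max}$ is at most the expected maximum staleness, and hence at most any almost-sure bound on it.

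**Theorem 1.** *Let Assumptions 1–5 hold and take $\eta=\min\{\frac1{\sqrt{IT}},\frac1{2\sqrt{30}LI}\}$. Put $\kappa=\max\{1,\sqrt{120L^2I/T}\}$. For every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le{}&\frac{2\kappa\Delta}{\sqrt{IT}}+\frac{2L(\sigma_1^2\bar p+\sigma_2^2\bar q)}{N\sqrt{IT}}+\frac{8L^2(\sigma_1^2+I\sigma_3^2)}T\\
&+\frac52\,\bar\epsilon^*+\frac{5C_1\sqrt{\bar\tau_{\max}(1-\bar p_{\min})}}{\sqrt T}.
\end{aligned}\tag{5}
$$

This is (L10) with explicit constants. The factor $\kappa$ equals one once $T\ge120L^2I$. It is also present in the original argument, where the first term of (L23) equals $4\kappa\Delta/\sqrt{IT}$ before the passage to $\mathcal O$-notation. Appendix A.1 contains the proof.

**Theorem 2.** *(Bernoulli participation.) Suppose also that each client participates independently across rounds with a fixed probability $p_n>0$. As in (L35)–(L36), let $\tau_n^t$ count the consecutive missed rounds immediately before round $t$. With $p_{\min}=\min_np_n$, the last term of (5) can be replaced by*

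$$
\frac{5C_1(1-p_{\min})^{3/2}}{\sqrt{T\,p_{\min}}}.
$$

Since $\sqrt{p_{\min}}\ge p_{\min}$, this implies the second LOGIT theorem, (L11). It also agrees with the sharper dependence reached in (L38). Appendix A.2 contains the proof.

## 5 COMPARISON AND EXAMPLES

**Result and discussion.** Table 1 compares (L23) with our inequality (10), both taken before the learning rate is chosen. Here $\mathcal E$ is the average of $\mathbb E\|\mathbf e_{t,i}^n\|^2$ over $(t,n,i)$.

Table 1: Coefficients and learning-rate ranges.

| Quantity | LOGIT paper | This paper |
|---|---|---|
| $\Delta/(\eta IT)$ | 4 | 2 |
| $L\eta(\sigma_1^2\bar p+\sigma_2^2\bar q)/N$ | 2 | 2 |
| $L^2\eta^2I\sigma_1^2$ | 20 | 8 |
| $L^2\eta^2I^2\sigma_3^2$ | 120 | 8 |
| $\mathcal E$ | 4 | 5/2 |
| Largest admissible $\eta LI$ | $1/(2\sqrt{30})$ | $1/4$ |

Our proof also avoids equality (b) of (L15), which treats a round's accumulated noise as orthogonal to its accumulated mean gradients. This can fail, because later iterates depend on earlier noise. For one available client with $F(x)=x^2/2$, $x_t=0$ and $I=2$, the two sums are $\xi_0+\xi_1$ and $-\eta\xi_0$, which are correlated.

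**Removing Assumption 5.** Take $d=I=1$, $N=2$, exact gradients, $x_1=0$, and

$$
F_1(x)=2\sqrt{1+x^2}-x,\qquad F_2(x)=x,\qquad f(x)=\sqrt{1+x^2}.
$$

Client 1 is always available. Client 2 is available exactly in odd rounds, and its generator is $\phi(g;\theta)=7-\theta^2$, initialized at $\theta=0$. Gradient training never moves $\theta$, so the surrogate is always $7$. Assumptions 1–4 hold with $L=\sigma_3=2$ and $\sigma_1=\sigma_2=0$. Staleness is bounded, and $\bar\epsilon^*=0$ because $\theta=\sqrt6$ reproduces $F_2'$ exactly. The right side of (L10) therefore tends to zero.

However, the server moves by $-\eta f'(x_t)$ in odd rounds and by $-\eta(f'(x_t)+3)$ in even rounds. Since $|f'|\le1$, we get $x_t\le-\eta(t-4)/2$. For large $T$ we have $\eta=T^{-1/2}$, so $f'(x_t)^2\to1$ uniformly over $T^{3/4}\le t\le T$. The left side of (L10) tends to one.

**Removing $\kappa$.** Take $T=I=N=1$, full participation, exact gradients and $f(x)=Lx^2/2$. The left side of (5) is $2L\Delta$, while the expression inside the $\mathcal O$ of (L10) is $\Delta$. Thus (L10) must be read either for large $T$ or with a parameter-dependent constant. Theorem 1 covers both readings.

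## 6 CONCLUSION

We have proved the LOGIT convergence theorem without solving an inequality for client drift. After the client contributions are recentered, one polarization identity pays for both the server step and the local steps. The resulting bound retains every dependence of the original and improves its constants. As in the original analysis, the statistical rate of the generator is a hypothesis, and we do not establish it for any particular network.

## LLM USAGE STATEMENT

A large language model developed the proofs and wrote this text.

## REFERENCES

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Anonymous. LOGIT: Learning to generate gradients for federated learning with arbitrary client unavailability. Manuscript, n.d.

A. Fradin, P. Richtárik, and A. Tyurin. Local SGD and federated averaging through the lens of time complexity. arXiv:2509.23207, 2025.

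S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

S. Nair, M. Lin, P. Ju, A. Talebi, E. S. Bentley, and J. Liu. FSL-SAGE: Accelerating federated split learning via smashed activation gradient estimation. ICML, 2025.

S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

Jianyu Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

Jiayi Wang, S. Wang, R.-R. Chen, and M. Ji. A new theoretical perspective on data heterogeneity in federated optimization. arXiv:2407.15567, 2024.

S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. ICLR, 2024.

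Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

H. Yu, R. Jin, and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.

F. Zhou and G. Cong. On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization. IJCAI, 2018. arXiv:1708.01012.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

Fix any $\eta>0$ with $a:=\eta LI\le1/4$. Let $\mathsf M Z=\frac1{TNI}\sum_{t,n,i}\mathbb E Z_{t,i}^n$ denote the mean over all indices and all randomness, and put

$$
W=\mathsf M\|\mathbf w\|^2,\qquad \mathcal E=\mathsf M\|\mathbf e\|^2,\qquad \sigma^2=\sigma_1^2\bar p+\sigma_2^2\bar q.
$$

All second moments are finite, by induction along (1) using Assumptions 1–3 and 5. Each of the sequences $\boldsymbol\xi$ and $\boldsymbol\zeta$ consists of martingale differences. Its terms are therefore orthogonal to one another and to the past, which gives

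$$
\mathbb E\langle\nabla f(\mathbf x_t),\bar{\boldsymbol\zeta}_t\rangle=0,\qquad
\mathsf M\|\bar{\boldsymbol\zeta}\|^2\le\frac{\sigma^2}{NI},\qquad
\mathbb E\Big\|\sum_{j<i}\boldsymbol\xi_{t,j}^n\Big\|^2\le I\sigma_1^2.\tag{6}
$$

Apply the polarization identity to each pair $\nabla f(\mathbf x_t),\mathbf w_{t,i}^n$, and then average:

$$
\mathsf M\|\nabla f(\mathbf x_t)\|^2+W=\underbrace{2\,\mathsf M\langle\nabla f(\mathbf x_t),\mathbf w\rangle}_{A}+\underbrace{\mathsf M\|\mathbf w-\nabla f(\mathbf x_t)\|^2}_{B}.\tag{7}
$$

**Term $A$.** By (3) and the $L$-smoothness of $f$,

$$
2\langle\nabla f(\mathbf x_t),\bar{\mathbf w}_t+\bar{\boldsymbol\zeta}_t\rangle\le\frac{2\,[f(\mathbf x_t)-f(\mathbf x_{t+1})]}{\eta I}+a\|\bar{\mathbf w}_t+\bar{\boldsymbol\zeta}_t\|^2.
$$

The last term is at most $2a\|\bar{\mathbf w}_t\|^2+2a\|\bar{\boldsymbol\zeta}_t\|^2$, and $\mathsf M\|\bar{\mathbf w}\|^2\le W$ by Jensen's inequality. Taking means, telescoping and using (6), we obtain

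$$
A\le\frac{2\Delta}{\eta IT}+2aW+\frac{2a\sigma^2}{NI}.\tag{8}
$$

**Term $B$.** By (2),

$$
\mathbf w_{t,i}^n-\nabla f(\mathbf x_t)=\mathbf e_{t,i}^n+\nabla F_n(\mathbf x_{t,i}^n)-\nabla F_n(\mathbf x_t),
$$

so $B\le2\mathcal E+2L^2\,\mathsf M\|\mathbf x_{t,i}^n-\mathbf x_t\|^2$. Split (4) into its four sums. Cauchy–Schwarz for the first three and (6) for the fourth give

$$
\mathbb E\|\mathbf x_{t,i}^n-\mathbf x_t\|^2\le4\eta^2I\sum_{j=0}^{I-1}\mathbb E\big[\|\mathbf w_{t,j}^n\|^2+\|\mathbf h_t^n\|^2+\|\mathbf e_{t,j}^n\|^2\big]+4\eta^2I\sigma_1^2.
$$

Taking means and using Assumption 4, we obtain

$$
B\le2\mathcal E+8a^2\Big(W+\sigma_3^2+\mathcal E+\frac{\sigma_1^2}I\Big).\tag{9}
$$

**Cancellation.** The total coefficient of $W$ in (8) and (9) is $2a+8a^2\le1$, so the $W$ on the left of (7) cancels both occurrences. Since also $2+8a^2\le5/2$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2\Delta}{\eta IT}+\frac{2L\eta\sigma^2}N+8L^2\eta^2I(\sigma_1^2+I\sigma_3^2)+\frac52\,\mathcal E.\tag{10}
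$$

**Substitution.** Assumption 5, together with $\mathbb E\sqrt{\tau_n^t}\le\sqrt{\tau_{n,\max}}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, gives

$$
\mathcal E\le\bar\epsilon^*+\frac{2C_1}{\sqrt T}\cdot\frac1N\sum_{n=1}^N(1-p_{n,\min})\sqrt{\tau_{n,\max}}.\tag{11}
$$

By Cauchy–Schwarz and $(1-p)^2\le1-p$, the client average in (11) is at most $\sqrt{\bar\tau_{\max}(1-\bar p_{\min})}$. The learning rate of Theorem 1 satisfies $a\le1/4$, $\eta\le1/\sqrt{IT}$ and $1/(\eta IT)=\kappa/\sqrt{IT}$. Inserting these facts into (10) proves (5). ∎

### A.2 PROOF OF THEOREM 2

The event $\tau_n^t\ge k$ requires $k$ consecutive failures, so

$$
\tau_{n,\max}\le\sum_{k\ge1}(1-p_n)^k=\frac{1-p_n}{p_n}.
$$

The $n$-th summand in (11) is therefore at most $(1-p_n)^{3/2}/\sqrt{p_n}$. This expression decreases in $p_n$, so it is at most its value at $p_{\min}$. Substitution into (10) proves the claim. ∎
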